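# The Cost of Accuracy in Linear Two-Stage Stochastic Programs with Independent Uniform Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling solves linear two-stage stochastic programs with bounded costs to moderate accuracy. Hanasusanto, Kuhn and Wiesemann (*Mathematical Programming*, 159:557–569, 2016) proved that exponentially small errors are #P-hard to attain, even for independent uniform parameters. We determine what happens in between. Consider such a program with bit length $L$, fixed recourse, a bounded first-stage feasible set and recourse costs in $[-1,1]$. Let $m$ be the number of second-stage constraints plus the number of random cost factors. We compute the optimal value to within $2^{-b}$ deterministically in time $L^{O(m)}2^{O(\sqrt{mb})}$, for any number of random parameters. For fixed $m$, this grows more slowly than every power of the inverse error. Under the randomized exponential time hypothesis, the better of this algorithm and Monte Carlo sampling is optimal up to a constant factor in the exponent, provided that $m$ and $b$ grow regularly with $L$ and the exponent lies between $\omega(\log L)$ and $L^{1/3}$. For fixed $m$, polynomial-time solvability then ends at errors $L^{-\Theta(\log L)}$. The same hypothesis implies that with random recourse, a single constraint with deterministic costs already requires time $2^{\Omega(b)}$.

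**Keywords:** stochastic programming; complexity theory; volume computation.

## 1 Introduction

The subject of this paper is the linear two-stage stochastic program

$$
\text{minimize}\quad \boldsymbol c^\top\boldsymbol x+\mathbb E\big[Q(\boldsymbol x,\tilde{\boldsymbol\xi})\big]\qquad\text{subject to}\quad \boldsymbol x\in X. \tag{1a}
$$

Here $X$ is a nonempty polytope given by linear inequalities, $\tilde{\boldsymbol\xi}$ is uniform on $[0,1]^k$, and $Q(\boldsymbol x,\boldsymbol\xi)$ is the optimal value of

$$
\text{minimize}\quad \boldsymbol q(\boldsymbol\xi)^\top\boldsymbol y\qquad\text{subject to}\quad \boldsymbol T(\boldsymbol\xi)\boldsymbol x+\boldsymbol W\boldsymbol y=\boldsymbol h(\boldsymbol\xi),\quad \boldsymbol y\in\mathbb R^{n_2}_+. \tag{1b}
$$

The maps $\boldsymbol q,\boldsymbol T,\boldsymbol h$ are affine, and the data are rational with total bit length $L$. Except in Section 4, the recourse is *fixed*, that is, $\boldsymbol W\in\mathbb Q^{m_2\times n_2}$ is deterministic. The *width* $m$ of the program is $m_2$ plus the rank of the linear part of $\boldsymbol q$. The width does not restrict $k$, $n_2$ or the size of the first stage.

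We call the program *normalized* if $|Q|\le1$ on $X\times[0,1]^k$. In particular, it then has relatively complete recourse. Any program with a known finite bound on $|Q|$ can be normalized by scaling its costs, which amounts to measuring errors relative to that bound.

The complexity of (1) was studied by Dyer and Stougie [5]. Hanasusanto, Kuhn and Wiesemann [8] repaired their argument for uniform parameters and showed that sufficiently accurate approximation is #P-hard. Their hard quantity is $\mathbb E[\max\{\boldsymbol\alpha^\top\tilde{\boldsymbol\xi}-\beta,0\}]$, the expected recourse value of a program of width one. Buchheim [2] recently proved further #P-hardness results. He also gave a pseudo-polynomial algorithm for fixed $n_2$, and a polynomial one when both $k$ and $m_2$ are fixed.

Approximation methods reach an error $\epsilon$ at a cost that grows like a power of $1/\epsilon$. This is true of Monte Carlo methods [15, 16] and quasi-Monte Carlo methods [12]. It is also true of the deterministic schemes for sums of independent random variables and for volumes of truncated cubes [1, 7, 13]. These results leave open at which accuracy hardness sets in, and whether a power of $1/\epsilon$ is necessary.

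We answer both questions for normalized programs with fixed recourse. Write $\epsilon=2^{-b}$ and

$$
\Phi(L,m,b)=\min\big\{\,b,\ \ m\log L+\sqrt{mb}\,\big\}. \tag{2}
$$

Theorem 2 solves these programs in time $L^{O(1)}2^{O(\Phi)}$. The first term of the minimum comes from sampling and is classical. The second comes from a new deterministic algorithm. Theorem 3 shows that time $2^{\Omega(\Phi)}$ is necessary under the randomized exponential time hypothesis, whenever $m$ and $b$ grow regularly with $L$ and $\omega(\log L)\le\Phi\le L^{1/3}$. Thus every term in (2) is needed.

At fixed width, the price of accuracy is therefore $2^{\Theta(\sqrt{\log(1/\epsilon)})}$ under this hypothesis. The upper bound also covers simple recourse with any number of normalized rows. With *relative* error, it covers the volume of a cube truncated by a fixed number of halfspaces. To our knowledge, no algorithm that is polynomial in $L$ and subpolynomial in $1/\epsilon$ was known even for a single halfspace.

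Section 2 develops the algorithms, and Section 3 proves the matching lower bounds. Section 4 shows that for one constraint and deterministic costs, random recourse is harder than fixed recourse under the same hypothesis. This gives a precise form to a suggestion in [8]. Section 5 concludes.

**Notation.** Boldface denotes vectors and matrices, and a tilde marks random objects. The all-ones vector is $\mathbf e$, logarithms are binary, and $y_+=\max\{y,0\}$. We set $P(\boldsymbol A,\boldsymbol\beta)=\{\boldsymbol\xi\in[0,1]^k:\boldsymbol A\boldsymbol\xi\le\boldsymbol\beta\}$. We write $\delta_{\boldsymbol z}$ for a point mass, $*$ for convolution, and $|\sigma|$ for the variation measure of a signed measure $\sigma$. Matrices are stored densely, $b$ is a positive integer, and all constants in $O(\cdot)$ are absolute. Randomized algorithms must succeed with probability at least $2/3$.

## 2 Algorithms for Stochastic Programs with Fixed Recourse

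For fixed $\boldsymbol x$, the recourse cost depends on $\boldsymbol\xi$ through at most $m$ linear forms. We will keep about $\sqrt{mb}$ parameters continuous and replace all others by a short list of scenarios. The continuous parameters are integrated exactly by Lasserre's recursion [11], storing the volumes of faces as in [3].

**Lemma 1.** *Let $\boldsymbol C\in\mathbb Q^{d\times s}$ and $\boldsymbol z\in\mathbb Q^d$. Let $K\subseteq\mathbb R^d$ be given by weak or strict linear inequalities, and let $f$ be a product of two affine functions. If these data are rational with bit length $\Lambda$, then $\int_{[0,1]^s}(f\mathbb I_K)(\boldsymbol z+\boldsymbol C\boldsymbol u)\,\mathrm d\boldsymbol u$ can be computed exactly in time $2^{O(s)}\Lambda^{O(d)}$.*

*Proof.* Inequalities that do not depend on $\boldsymbol u$ are checked directly. The others can be made weak without changing the integral. We therefore integrate over a polytope $P=\{\boldsymbol u\in[0,1]^s:\boldsymbol z+\boldsymbol C\boldsymbol u\in K\}$.

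Suppose first that $f=1$. Every nonempty face of $P$ arises by fixing some coordinates at 0 or 1 and making at most $d$ inequalities of $K$ tight. Hence there are at most $3^s(\Lambda+1)^d$ such faces, and linear programming enumerates them from the top down.

For each face $F$, choose $\dim F$ coordinates onto which $F$ projects injectively. Let $v(F)$ be the volume of this projection, with $v(F)=1$ for vertices. Decompose $F$ into pyramids over its facets with a vertex of $F$ as common apex. This expresses $v(F)$ as a linear combination of the values of its facets, with coefficients given by rational determinants. We evaluate this recursion once per face. If $D$ is the product of the denominators of all vertex coordinates, a triangulation shows that $v(F)\in[0,1]$ is an integer multiple of $1/(s!D^s)$. The computation is thus polynomial in $\Lambda$ and the number of faces.

A general $f$ is a linear combination of four products $f_1f_2$ of affine functions with values in $[0,1]$ on $\boldsymbol z+\boldsymbol C[0,1]^s$. The integral of such a product is the volume of
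$$\{(\boldsymbol u,w_1,w_2)\in P\times[0,1]^2:\ w_i\le f_i(\boldsymbol z+\boldsymbol C\boldsymbol u),\ i=1,2\}.$$
This is the previous case with dimensions $s+2$ and $d+2$. ∎

Now fix $\boldsymbol A\in\mathbb Q^{d\times k}$, let $\mu$ be the law of $\boldsymbol A\tilde{\boldsymbol\xi}$, and put $Z=\boldsymbol A[-1,1]^k$. For finite non-negative measures on $\mathbb R^d$, write

$$
\lambda\preceq_t\lambda'\quad\text{if}\quad \lambda(S)\le\lambda'(S+tZ)\ \text{ for all closed } S\subseteq\mathbb R^d.
$$

This holds whenever $\lambda$ arises from $\lambda'$ by discarding some mass and moving the rest by vectors in $tZ$. Such relations can be added, and both sides can be convolved with the same non-negative measure. When relations are chained, their radii add.

Let $\boldsymbol B$ consist of $r$ linearly independent columns of $\boldsymbol A$, and let $U_{\boldsymbol B}$ be the uniform distribution on $\boldsymbol B[0,1]^r$. Fix a mesh $\rho\in(0,1/2]$. A *$\boldsymbol B$-cell of shape* $\boldsymbol\ell\in\mathbb Z_+^r$ is the image under $\boldsymbol B$ of a box

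$$
\prod_{i=1}^r\big[\rho2^{-\ell_i}j_i,\ \rho2^{-\ell_i}(j_i+1)\big),\qquad \boldsymbol j\in\mathbb Z^r.
$$

Its *level* is $|\boldsymbol\ell|=\sum_i\ell_i$. The next lemma says that convolution with $U_{\boldsymbol B}$ strongly contracts a signed measure that vanishes on all cells of a high level. Its proof uses Smolyak's tensor decomposition [17].

**Lemma 2.** *(a) Let $\sigma$ be a finite signed measure with bounded support in the span of $\boldsymbol B$. If $\sigma(D)=0$ for every $\boldsymbol B$-cell $D$ of level $n$, then*
$$|\sigma*U_{\boldsymbol B}|\preceq_{2\rho}4^r2^{-n/2}\,|\sigma|*U_{\boldsymbol B}.$$

*(b) If $\|\boldsymbol w\|_\infty\le\tau\le\rho$, then $|U_{\boldsymbol B}-\delta_{\boldsymbol B\boldsymbol w}*U_{\boldsymbol B}|\preceq_{2\rho}(r\tau/\rho)\,U_{\boldsymbol B}$.*

*Proof.* We work in the coordinates defined by $\boldsymbol B$. A displacement of at most $2\rho$ in each coordinate then lies in $2\rho Z$.

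Let $\iota_z$ be Lebesgue measure on $[z,z+1]$, and let $t\le t'$ lie within $\rho$ of $z$. We use two facts.

- The measure $\iota_t$ arises from $\iota_z$ by a shift of at most $\rho$.
- The measure $|\iota_t-\iota_{t'}|$ arises from $\frac{t'-t}{\rho}\iota_z$ by discarding mass and moving the rest by at most $2\rho$. Indeed, it is Lebesgue measure on $[t,t']\cup[t+1,t'+1]$, and we can map $[z,z+\rho]$ and $[z+1-\rho,z+1]$ affinely onto these two intervals.

For (b), shift one coordinate at a time. This writes the difference as a sum of $r$ product measures, and we apply the two facts to their factors.

For (a), let $z^{(\ell)}$ denote $z$ rounded down to $\rho2^{-\ell}\mathbb Z$. Set $\kappa_0(z)=\iota_{z^{(0)}}$ and $\kappa_\ell(z)=\iota_{z^{(\ell)}}-\iota_{z^{(\ell-1)}}$ for $\ell\ge1$. For vectors, set $\kappa_{\boldsymbol\ell}(\boldsymbol z)=\bigotimes_i\kappa_{\ell_i}(z_i)$. Since $0\le z^{(\ell)}-z^{(\ell-1)}\le\rho2^{-\ell}$, the two facts give

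$$
|\kappa_{\boldsymbol\ell}(\boldsymbol z)|\preceq_{2\rho}2^{-|\boldsymbol\ell|}\,\delta_{\boldsymbol z}*U_{\boldsymbol B}. \tag{3}
$$

The series $\sum_{\boldsymbol\ell}\kappa_{\boldsymbol\ell}(\boldsymbol z)$ therefore converges absolutely in total variation, uniformly in $\boldsymbol z$. It telescopes to $\delta_{\boldsymbol z}*U_{\boldsymbol B}$, so

$$
\sigma*U_{\boldsymbol B}=\sum_{\boldsymbol\ell}\int\kappa_{\boldsymbol\ell}(\boldsymbol z)\,\sigma(\mathrm d\boldsymbol z).
$$

The map $\kappa_{\boldsymbol\ell}$ is constant on each cell of shape $\boldsymbol\ell$. If $|\boldsymbol\ell|\le n$, such a cell is a finite disjoint union of cells of level $n$, and the integral vanishes. The claim now follows from (3) and

$$
\sum_{|\boldsymbol\ell|>n}2^{-|\boldsymbol\ell|}\le2^{-n/2}\big(1-2^{-1/2}\big)^{-r}\le4^r2^{-n/2}.\qquad∎
$$

We apply Lemma 2(a) to $M$ disjoint groups of columns in succession. The contraction factors multiply, whereas the numbers of required cell conditions only add. An error of $2^{-b}$ therefore needs a level of order $b/M$, while exact integration costs $2^{O(dM)}$. The choice $M\approx\sqrt{b/d}$ balances the two. We enforce the cell conditions by repeated use of Carathéodory's theorem, a technique known as recombination [14].

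**Theorem 1.** *Let $\boldsymbol A\in\mathbb Q^{d\times k}$ have bit length $L$ and columns $\boldsymbol A_i$, and let $b$ and $1/\theta$ be positive integers. In deterministic time $(L/\theta)^{O(d)}2^{O(\sqrt{db})}$, one can compute*

- *a set $J$ of at most $\sqrt{db}+d$ column indices, and*
- *a finitely supported rational probability measure $\nu$ on $Y=\sum_{i\notin J}[0,1]\boldsymbol A_i$,*

*such that the convolution $\hat\mu$ of $\nu$ with the law of $\sum_{i\in J}\tilde\xi_i\boldsymbol A_i$ satisfies*

$$
|\mu-\hat\mu|\preceq_\theta2^{-b}\mu. \tag{4}
$$

*In particular, $|\mu-\hat\mu|(\mathbb R^d)\le2^{-b}$, and $\hat\mu$ is supported in $\boldsymbol A[0,1]^k$.*

*Proof.* *Step 1: the continuous parameters.* Set $M=\lceil\sqrt{b/d}\rceil$. For $j=1,\dots,M$, select from the columns not yet chosen a basis $\boldsymbol B_j$ of their span that maximizes $\det(\boldsymbol B_j^\top\boldsymbol B_j)$. There are at most $k^d$ candidates. By Cramer's rule, all remaining columns have $\boldsymbol B_j$-coordinates in $[-1,1]$. Let $J$ index the chosen columns, so that $|J|\le dM\le\sqrt{db}+d$. If the nonzero columns run out, $\nu=\delta_{\boldsymbol 0}$ gives $\hat\mu=\mu$, and we are done.

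Otherwise, write $U_j=U_{\boldsymbol B_j}$ and $V_j=U_{j+1}*\dots*U_M$, with $V_M=\delta_{\boldsymbol0}$ and $U=V_0$. Let $p$ be the least positive integer with $2^p\ge2^{b+1}dk(kp+2M+2)/\theta$, and define

$$
\rho=\frac{\theta}{kp+2M+2},\qquad n=4d+2\left\lceil\frac{b+\log(4kp)}{M}\right\rceil,\qquad\eta=4^d2^{-n/2}.
$$

Then $p=O(b+\log(dk/\theta))$, and

$$
dk2^{-p}/\rho\le2^{-b-1},\qquad 2kp\,\eta^M\le2^{-b-1}. \tag{5}
$$

*Step 2: binary expansion.* For $i\notin J$, split $\tilde\xi_i$ into its first $p$ binary digits and an independent remainder in $[0,2^{-p}]$. List the vectors $2^{-l}\boldsymbol A_i$ with $i\notin J$ and $1\le l\le p$ as $\boldsymbol v_1,\dots,\boldsymbol v_H$, where $H\le kp$. Put $\chi_t=(\delta_{\boldsymbol0}+\delta_{\boldsymbol v_t})/2$ and $\lambda_t=\chi_1*\dots*\chi_t$.

The measure $\mu$ arises from $\lambda_H*U$ by adding an independent vector whose $\boldsymbol B_M$-coordinates are at most $k2^{-p}\le\rho$ in absolute value. Lemma 2(b) and (5) therefore yield

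$$
\lambda_H*U\preceq_\rho\mu,\qquad|\mu-\lambda_H*U|\preceq_{3\rho}2^{-b-1}\mu. \tag{6}
$$

*Step 3: recombination.* For $\boldsymbol z\in Y$, the measure $\delta_{\boldsymbol z}*V_j$ is supported on the points of the span of $\boldsymbol B_j$ with coordinates in $[-k,k]$. For each $j=1,\dots,M$ and each $\boldsymbol B_j$-cell $D$ of level $n$ that meets this set, define the test function

$$
\varphi_{j,D}(\boldsymbol z)=(\delta_{\boldsymbol z}*V_j)(D).
$$

For each $j$ there are at most $2^{n+d}$ shapes, and at most $2^n(3k/\rho)^d$ relevant cells per shape. The number $N$ of test functions is thus at most $M4^n(6k/\rho)^d$.

Start with $\nu_0=\delta_{\boldsymbol0}$. Given $\nu_{t-1}$, form $\nu'_t=\nu_{t-1}*\chi_t$. Consider all non-negative weights on the atoms of $\nu_t'$ that give every test function the same integral as $\nu'_t$ does. They form a nonempty polyhedron in standard form with $N$ equations. Let $\nu_t$ be a basic feasible solution. It has at most $N$ atoms, all in $Y$. The output is $\nu=\nu_H$.

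*Step 4: the error.* The test functions with $j=M$ are indicators of cells. The cells of any one shape partition the span of $\boldsymbol B_M$, and two points of a cell differ by a vector in $\rho Z$. Hence $\nu_t$ is a probability measure with $\nu_t\preceq_\rho\nu'_t$. By induction,

$$
\nu_t\preceq_{t\rho}\lambda_t,\qquad\nu'_t\preceq_{t\rho}\lambda_t. \tag{7}
$$

Let $\sigma_t=\nu_t-\nu'_t$. By construction, $\sigma_t*V_j$ vanishes on every $\boldsymbol B_j$-cell of level $n$. Lemma 2(a) gives $|\sigma_t*V_{j-1}|\preceq_{2\rho}\eta\,|\sigma_t*V_j|*U_j$ for each $j$. Chaining these $M$ relations and then using (7), we obtain

$$
|\sigma_t*U|\ \preceq_{2M\rho}\ \eta^M|\sigma_t|*U\ \preceq_{H\rho}\ 2\eta^M\lambda_t*U.
$$

Since $\nu_H-\lambda_H=\sum_{t=1}^H\sigma_t*\chi_{t+1}*\dots*\chi_H$, it follows from (5) and (6) that

$$
|\hat\mu-\lambda_H*U|\ \preceq_{(2M+H)\rho}\ 2H\eta^M\lambda_H*U\ \preceq_\rho\ 2^{-b-1}\mu.
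$$

The total radius is at most $\theta$. Adding the second relation in (6) proves (4).

*Step 5: the running time.* Every atom is a subset sum of the $\boldsymbol v_t$, so its bit length is polynomial in $L$ and $p$. Lemma 1 with $s\le dM$ evaluates the test functions at the atoms. The nonzero weights of $\nu_t$ are obtained by multiplying the weights of $\nu'_t$ by $\boldsymbol F_0^{-1}\boldsymbol F_1$, where $\boldsymbol F_0$ and $\boldsymbol F_1$ are submatrices of the table of these values. The size bound for this table does not depend on the weights. The bit length of a common denominator of the weights therefore grows only additively from one step to the next.

As $b/M\le\sqrt{db}$ and $dM\le\sqrt{db}+d$, the total time is $(Lb/\theta)^{O(d)}2^{O(\sqrt{db})}$. Finally, $x\le4^{\sqrt x}$ implies $b^d\le d^d4^{\sqrt{db}}$, and $d\le L$. This gives the stated bound. ∎

The estimate (4) bounds the error on a set by the probability of a small neighborhood of that set. It therefore yields relative errors for volumes, however small they are.

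**Corollary 1.** *For $\boldsymbol A\in\mathbb Q^{m\times k}$ and $\boldsymbol\beta\in\mathbb Q^m$ of total bit length $L$, the volume of $P(\boldsymbol A,\boldsymbol\beta)$ can be computed deterministically with relative error $2^{-b}$ in time $L^{O(m)}2^{O(\sqrt{mb})}$. With $m=1$, the same bound holds for $\mathbb E[(\boldsymbol\alpha^\top\tilde{\boldsymbol\xi}-\beta)_+]$.*

*Proof.* Using linear programming, we may assume that $P=P(\boldsymbol A,\boldsymbol\beta)$ is full-dimensional and that $\boldsymbol A$ has no zero row. Rescale each of the $k+m$ functions $\xi_j$ and $(\boldsymbol A\boldsymbol\xi)_i$ affinely so that its range on $P$ is $[0,1]$. Then $P$ is the set on which all these functions lie in $[0,1]$.

Among the $\binom{k+m}{m}$ choices of $k$ functions, take one whose linear parts have the largest absolute determinant, and use them as coordinates. This multiplies the volume by a known rational factor. It turns $P$ into
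$$P'=\{\boldsymbol u\in[0,1]^k:\boldsymbol A'\boldsymbol u\in K\},$$
where $K$ is a translate of $[0,1]^m$ and $|A'_{ij}|\le1$ by Cramer's rule.

Pick a minimizer and a maximizer of each function over $P'$, and let $\boldsymbol u^\circ$ be the average of these points. At $\boldsymbol u^\circ$, all functions lie in $[\gamma,1-\gamma]$ with $\gamma=1/(2k+2m)$. Define $\mu$ and $Z$ from $\boldsymbol A'$ and set $\theta=\gamma/k^2$, so that $\theta Z\subseteq[-\gamma/k,\gamma/k]^m$. If $\boldsymbol u\in[0,1]^k$ and $\boldsymbol A'\boldsymbol u\in K+\theta Z$, then $(k\boldsymbol u+\boldsymbol u^\circ)/(k+1)\in P'$. Hence

$$
\mu(K+\theta Z)\le(1+1/k)^k\mu(K)\le4\mu(K).
$$

Theorem 1 with $b+2$ bits gives $|\hat\mu(K)-\mu(K)|\le2^{-b}\mu(K)$, and Lemma 1 computes $\hat\mu(K)$.

The expectation in the second claim equals $\Gamma\operatorname{Vol}\{(\boldsymbol\xi,w)\in[0,1]^{k+1}:\Gamma w\le\boldsymbol\alpha^\top\boldsymbol\xi-\beta\}$ for $\Gamma=1+\|\boldsymbol\alpha\|_1+|\beta|$. ∎

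We next optimize over the first stage. Generic reductions from optimization to evaluation may request polynomially many bits, which would erase the gain from Theorem 1. Following Shmoys and Swamy [16], we instead run the ellipsoid method with approximate subgradients.

**Theorem 2.** *Consider a normalized program (1) with fixed recourse, bit length $L$ and width $m$. Its optimal value, and a feasible decision attaining that value, can both be computed up to an absolute error of $2^{-b}$*

*(a) deterministically in time $L^{O(m)}2^{O(\sqrt{mb})}$, and*

*(b) by a randomized algorithm in time $L^{O(1)}2^{O(b)}$.*

*Proof.* *Step 1: a piecewise formula.* The second stage is always feasible, so we may delete redundant rows and assume that $\boldsymbol W$ has full row rank. Write $\boldsymbol r=\boldsymbol h(\boldsymbol\xi)-\boldsymbol T(\boldsymbol\xi)\boldsymbol x$. Perturb $(\boldsymbol q,\boldsymbol r)$ to $(\boldsymbol q+\boldsymbol t,\boldsymbol r+\boldsymbol W\boldsymbol t)$, where $\boldsymbol t=(\tau,\tau^2,\dots,\tau^{n_2})^\top$ and $\tau>0$. This preserves primal and dual feasibility.

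For every basis, each basic variable and each nonbasic reduced cost changes by a nonzero polynomial in $\tau$. This polynomial has no constant term and depends only on $\boldsymbol W$ and the basis. For all small $\tau$, there is thus exactly one primal and dual feasible basis, and it is also optimal for $\tau=0$. The pairs $(\boldsymbol q,\boldsymbol r)$ that select a given basis form a region described by $n_2$ weak or strict linear inequalities. There are at most $n_2^{m_2}$ regions.

Let $\boldsymbol\pi$ be the dual solution of the selected basis. Then $Q(\boldsymbol x,\boldsymbol\xi)=\boldsymbol\pi^\top\boldsymbol r$. By weak duality, $-\boldsymbol T(\boldsymbol\xi)^\top\boldsymbol\pi$ is a subgradient of $Q(\cdot,\boldsymbol\xi)$ on $X$ at $\boldsymbol x$.

*Step 2: conditioning.* Let $c_0=\min_X\boldsymbol c^\top\boldsymbol x$. Adding the constraint $\boldsymbol c^\top\boldsymbol x\le c_0+2$ to $X$ removes no optimal solution. Afterwards, $F=\boldsymbol c^\top\boldsymbol x-c_0+Q$ takes values in $[-1,3]$.

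Choose rational coordinates on the affine hull of $X$ such that $X$ contains the unit ball and lies in the concentric ball of radius $R=L^{O(1)}$. This takes polynomial time [6, Section 4.6]. If $X$ is a point, only the evaluation in Step 3 is needed.

Let $\boldsymbol G(\boldsymbol x,\boldsymbol\xi)$ be the subgradient of $F$ obtained from Step 1, expressed in the new coordinates. Put $f=\mathbb E[F]$, $\boldsymbol g=\mathbb E[\boldsymbol G]$, $\eta=2^{-b-4}$ and $X'=(1-\eta)X$. The ball of radius $\eta$ around any $\boldsymbol x\in X'$ lies in $X$. The subgradient inequality therefore gives $\|\boldsymbol G(\boldsymbol x,\boldsymbol\xi)\|_\infty\le4/\eta$ on $X'$.

*Step 3: the oracle.* For $\boldsymbol x\in X'$ of bit length polynomial in $L$ and $b$, we compute estimates with

$$
|\hat f-f(\boldsymbol x)|\le\eta,\qquad\|\hat{\boldsymbol g}-\boldsymbol g(\boldsymbol x)\|_2\le\eta/(2R). \tag{8}
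$$

Each of the functions $F(\boldsymbol x,\cdot)$ and $G_i(\boldsymbol x,\cdot)$ depends on at most $2m$ linear forms in $\boldsymbol\xi$. These forms determine $\boldsymbol q$, $\boldsymbol r$ and the product of $\boldsymbol T(\boldsymbol\xi)$ with the $i$-th new coordinate direction. On each region, the function is a constant plus at most $m_2$ products of two affine functions of these forms.

Apply Theorem 1 to the forms, with $\theta=1$ and $O(b+\log L)$ bits. Then integrate against $\hat\mu$ by Lemma 1, one region and one atom at a time. The integrands are bounded by $4/\eta$ on the supports of $\mu$ and $\hat\mu$, so (8) follows. The time is $L^{O(m)}2^{O(\sqrt{mb})}$, where factors $b^{O(m)}$ are absorbed as in the proof of Theorem 1.

For (b), Hoeffding's inequality shows that $L^{O(1)}2^{O(b)}$ samples per call ensure (8) in all calls below with probability at least $2/3$. Samples can be drawn from a grid of mesh $2^{-\mathrm{poly}(L,b)}$. Indeed, the regions are delimited by at most $2^{\mathrm{poly}(L)}$ hyperplanes, and the integrands are $2^{\mathrm{poly}(L,b)}$-Lipschitz on each region. The selected basis is found by linear programming with $\tau=2^{-\mathrm{poly}(L,b)}$.

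*Step 4: optimization.* Let $\boldsymbol x^\star$ minimize $f$ on $X$, with value $f^\star$. The set
$$K=(1-\eta)\big((1-\eta)\boldsymbol x^\star+\eta X\big)\subseteq X'$$
contains a ball of radius $\eta/2$. By convexity, $f\le f^\star+8\eta$ on $K$.

Run the central-cut ellipsoid method [6, Section 3.2], starting from the ball of radius $R$. At a center outside $X'$, cut with a violated inequality. At a center $\boldsymbol x\in X'$, record $\hat f$ and cut with $\hat{\boldsymbol g}$, stopping if $\hat{\boldsymbol g}=\boldsymbol0$. If $f(\boldsymbol x)>f^\star+9\eta$, then (8) gives

$$
\hat{\boldsymbol g}^\top(\boldsymbol x'-\boldsymbol x)\le f(\boldsymbol x')-f(\boldsymbol x)+\eta<0\qquad\forall\boldsymbol x'\in K.
$$

In this case $\hat{\boldsymbol g}\ne\boldsymbol0$, and the cut retains $K$. After $\mathrm{poly}(L,b)$ iterations on numbers of polynomial length, the ellipsoid has smaller volume than $K$. Some recorded center must therefore satisfy $f\le f^\star+9\eta$. The center with the least estimate $\hat f$ is then $11\eta$-optimal, and $c_0+\hat f$ is within $10\eta$ of the optimal value of (1). ∎

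**Corollary 2.** *Theorem 2(a) remains valid if the second stage separates into any number of normalized blocks with fixed recourse, each of width at most $m$. The blocks may share all random parameters.*

*Proof.* There are at most $L$ blocks. Divide all costs by their number, and apply Steps 1 and 3 to each block. This adds $O(\log L)$ to the required number of bits. ∎

For example, simple recourse with deterministic penalties and normalized rows has $m=1$, even if the entire technology matrix is random.

## 3 Lower Bounds for Stochastic Programs with Fixed Recourse

Our reductions start from the following problem.

> **3-SAT**
>
> **Instance.** A conjunction of $n$ clauses, each a disjunction of one to three distinct literals.
>
> **Question.** Does some truth assignment satisfy all clauses?

The *randomized exponential time hypothesis* (rETH) states that for some $s_0>0$, no randomized algorithm solves 3-SAT in time $O(2^{s_0n})$. By the sparsification lemma [9], this is equivalent to the usual formulation in terms of the number of variables. Below, $C_0$ denotes a sufficiently large absolute constant.

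The first reduction accounts for the term $\sqrt{mb}$. As in [4, 8], it recovers a signed count of cube vertices from volumes. For one constraint, the interpolation argument of those papers would suffice. For several constraints, we need a test function that keeps both the number of volumes and their accuracy small.

**Lemma 3.** *Let $1\le g\le n$ and $t=\lceil6n/g\rceil$. An instance of 3-SAT can be decided in time $t^{O(g)}n^{O(1)}$ by querying the volumes of $t^{O(g)}$ polytopes $P(\boldsymbol A,\boldsymbol\beta)$ with absolute error $2^{-C_0n^2/g}$. Each polytope has non-negative integer data of bit length $O(n^2)$. Its matrix has $g$ rows, none of them zero, and entries at most $6^t$.*

*Proof.* Introduce a binary unknown for each variable and two auxiliary unknowns for each clause. Give every unknown $u$ a partner $\bar u$, and impose $u+\bar u=1$. For each clause, require its literals and its two auxiliary unknowns to sum to 3. This system has $k\le10n$ unknowns and between $n$ and $6n$ equations, each with at most five unknowns. It has a binary solution if and only if the formula is satisfiable. Every binary solution has exactly $k/2$ ones.

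Split the equations into $g$ nonempty groups of size at most $t$. Within each group, add the equations with multipliers $1,6,6^2,\dots$. No carries occur, so the resulting system $\boldsymbol a_i^\top\boldsymbol v=\beta_i$, $i=1,\dots,g$, has the same binary solutions. Its data are non-negative integers below $\Gamma=6^t$, and $\beta_i\ge1$. Each $\boldsymbol a_i$ has at most $r=5t$ nonzero entries.

Let $\phi(y)=(1-y^2)^{r+1}$, and let $\psi$ equal $\phi$ on $[-1,1]$ and zero elsewhere. Then $\psi$ is $r$ times continuously differentiable. On $\{0,1\}^k$, the function
$$\Psi(\boldsymbol\xi)=\prod_{i=1}^g\psi(\beta_i-\boldsymbol a_i^\top\boldsymbol\xi)$$
is the indicator of the solution set. In the derivative $\partial_1\cdots\partial_k\Psi$, each factor is differentiated at most $r$ times. If $S$ is the number of solutions, the fundamental theorem of calculus gives

$$
(-1)^{k/2}S=\sum_{\boldsymbol v\in\{0,1\}^k}(-1)^{k-\mathbf e^\top\boldsymbol v}\Psi(\boldsymbol v)=\int_{[0,1]^k}\partial_1\cdots\partial_k\Psi(\boldsymbol\xi)\,\mathrm d\boldsymbol\xi. \tag{9}
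$$

Since $k$ is even, the integrand equals
$$\sum_{\boldsymbol d\in\{0,\dots,r\}^g}c_{\boldsymbol d}\prod_{i=1}^g\psi^{(d_i)}(\beta_i-\boldsymbol a_i^\top\boldsymbol\xi),$$
where the $c_{\boldsymbol d}$ are the coefficients of the polynomial $\prod_{j=1}^k\sum_{i=1}^ga_{ij}z_i$. They can be computed by successive multiplication in time $t^{O(g)}n^{O(1)}$. They are non-negative, and their sum is at most $\prod_{i,j}(1+a_{ij})\le\Gamma^{gr}$.

For $0\le d\le r$, Taylor expansion of $\phi^{(d)}$ at $-1$ and $1$ shows that

$$
\psi^{(d)}(y)=\sum_{l=1}^{2r+2}\left[\phi^{(d+l)}(-1)\frac{(y+1)_+^l}{l!}-\phi^{(d+l)}(1)\frac{(y-1)_+^l}{l!}\right].
$$

The derivatives of $\phi$ appearing here are integers of absolute value at most $2^{r+1}(2r+2)!$. Moreover, for $y\le\Gamma$ we have $y_+^l/l!=\Gamma^l\operatorname{Vol}\{\boldsymbol w\in[0,1]^l:\Gamma\mathbf e^\top\boldsymbol w\le y\}$. For any choice of signs, it follows that

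$$
\mathbb E\prod_{i=1}^g\frac{(\beta_i\pm1-\boldsymbol a_i^\top\tilde{\boldsymbol\xi})_+^{l_i}}{l_i!}=\Gamma^{\sum_il_i}\operatorname{Vol}\big\{(\boldsymbol\xi,\boldsymbol w_1,\dots,\boldsymbol w_g):\ \boldsymbol a_i^\top\boldsymbol\xi+\Gamma\mathbf e^\top\boldsymbol w_i\le\beta_i\pm1\ \ \forall i\big\},
$$

where $\boldsymbol\xi\in[0,1]^k$ and $\boldsymbol w_i\in[0,1]^{l_i}$. Since $gt\le7n$, these polytopes have $O(n)$ variables and bit length $O(n^2)$.

Substituting into (9) expresses $S$ as an explicit integer combination of at most $(4r+4)^g$ volumes. The absolute values of the coefficients sum to $2^{O(gt^2)}=2^{O(n^2/g)}$. At the stated accuracy, rounding recovers $S$. ∎

We pass from volumes to expected recourse values by the finite-difference argument of [8].

**Lemma 4.** *After increasing $C_0$, the volumes in Lemma 3 can be replaced by expected recourse values of normalized programs of width $g$ and bit length $O(n^2)$. These programs have complete fixed recourse, no first stage, and randomness only in the right-hand side.*

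*Proof.* Let $\boldsymbol a_i^\top$ now denote the rows of a polytope $P=P(\boldsymbol A,\boldsymbol\beta)$ from Lemma 3. For $\tau\ge0$, let $\mathcal Q(\tau)$ be the expected optimal value of

$$
\text{minimize}\quad y_0\qquad\text{subject to}\quad y_0-y_i=\boldsymbol a_i^\top\boldsymbol\xi-\beta_i-\tau\ \ (i=1,\dots,g),\quad\boldsymbol y\in\mathbb R_+^{g+1}. \tag{10}
$$

With $\tilde z=\max_i(\boldsymbol a_i^\top\tilde{\boldsymbol\xi}-\beta_i)$, we have $\mathcal Q(\tau)=\mathbb E[(\tilde z-\tau)_+]$. Hence $\mathcal Q(0)-\mathcal Q(\tau)=\int_0^\tau\mathbb P[\tilde z>u]\,\mathrm du$. Each row contains an entry of at least 1, so each $\boldsymbol a_i^\top\tilde{\boldsymbol\xi}$ has a density bounded by 1. Thus $\mathbb P[0<\tilde z\le\tau]\le g\tau$, and

$$
\left|1-\frac{\mathcal Q(0)-\mathcal Q(\tau)}{\tau}-\operatorname{Vol}(P)\right|\le g\tau.
$$

To obtain the volume with error $\epsilon$, take $\tau=\epsilon/(2g)$ and evaluate $\mathcal Q$ with error $\epsilon\tau/4$. Dividing the objective by $\max_i\|\boldsymbol a_i\|_1$ normalizes (10). In total, $O(n^2/g)$ bits suffice. ∎

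The second reduction accounts for the term $m\log L$. It cuts forbidden vertices off a product of polygons. Knauer, König and Werner [10] used this device for norm maximization, and a related construction appears in [2].

**Lemma 5.** *Let $1\le w\le n$ and $g=\lceil3n/w\rceil$. An instance of 3-SAT can be decided in time $(n2^w)^{O(1)}$ by querying two expected recourse values with absolute error $2^{-C_0n}$. The programs are normalized, with width $3g$ and bit length $O(n^28^w)$. They have complete fixed recourse, no first stage, and randomness only in the right-hand side.*

*Proof.* Adding unused variables if necessary, split the variables into $g$ blocks of size $w$. Identify the assignments of a block with the integers $a\in\{0,\dots,N-1\}$, where $N=2^w$. For block $i$, introduce real variables $s_i,t_i,d_i$ and the affine functions $\ell_{i,a}=t_i-2as_i+a^2$. Define a polytope $D_0$ by the constraints

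$$
\ell_{i,a}\ge|s_i-a|,\qquad0\le d_i\le\ell_{i,a},\qquad t_i\le N^2\qquad\forall i,a,
$$

together with the following clause constraints. For each clause, let $I$ be the set of blocks containing its variables. For each tuple $(a_i)_{i\in I}$ that falsifies the clause, impose $\sum_{i\in I}\ell_{i,a_i}\ge1$.

Let $D_1=D_0\cap\{\sum_id_i\ge1\}$. Both polytopes contain the point with $s_i=0$ and $t_i=d_i=1$ for all $i$. With $\zeta_i=N\xi_i-1/2$, define

$$
Q_j(\boldsymbol\xi)=\max_{D_j}\ \sum_{i=1}^g(2\zeta_is_i-t_i),\qquad j=0,1.
$$

By linear programming duality, $Q_j$ is the value of a problem (1b) with $3g$ rows, $O(nN^3)$ columns and deterministic costs. The recourse is complete because $D_j$ is nonempty and bounded. The constraints for $a=0$ give $|s_i|\le t_i\le N^2$, so $|Q_j|\le3gN^3$. Clearly $Q_1\le Q_0$.

Suppose that the formula is unsatisfiable. Given a point of $D_0$, choose for each $i$ an index $a_i$ minimizing $\ell_{i,a}$, and raise $d_i$ to $\ell_{i,a_i}$. The assignment $(a_i)$ falsifies some clause, so now $\sum_id_i\ge1$. The objective is unchanged, and hence $Q_0=Q_1$.

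Suppose instead that $(a_i)$ is a satisfying assignment. The point with $(s_i,t_i,d_i)=(a_i,a_i^2,0)$ lies in $D_0$, because there $\ell_{i,a}=(a_i-a)^2$. With probability $(2N)^{-g}$, we have $|\zeta_i-a_i|\le1/4$ for all $i$. In that event, the objective at any point of $D_1$ minus the objective at this point equals

$$
\sum_i\big[2(\zeta_i-a_i)(s_i-a_i)-\ell_{i,a_i}\big]\le-\frac12\sum_i\ell_{i,a_i}\le-\frac12\sum_id_i\le-\frac12.
$$

Thus $\mathbb E[Q_0]-\mathbb E[Q_1]\ge(2N)^{-g}/2$. Since $gw\le4n$, this gap is still $2^{-O(n)}$ after dividing the costs by $3gN^3$. ∎

To combine the reductions, call a function $u$ from the positive integers to themselves *regular* if it is computable in time $L^{O(1)}$ and satisfies $u(L)\le u(L+1)\le2u(L)$. Constant functions are regular.

**Theorem 3.** *Assume rETH. There is a constant $\gamma>0$ with the following property. Let $m(L)$ and $b(L)$ be regular, and suppose that $\Phi(L)=\Phi(L,m(L),b(L))$ satisfies $\Phi(L)/\log L\to\infty$ and $\Phi(L)\le L^{1/3}$ for large $L$.*

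*Then no randomized algorithm with running time $O(2^{\gamma\Phi(L)})$ approximates, to within $2^{-b(L)}$, the optimal values of all normalized programs (1) of bit length $L$ and width at most $m(L)$. This holds even for programs with complete fixed recourse, no first stage, and randomness only in the right-hand side.*

*Proof.* Since $x\log(7/x)\to0$ as $x\downarrow0$, we can fix $\kappa\in(0,1)$ such that the factors $t^{O(g)}$ in Lemmas 3 and 4 are at most $2^{s_0n/4}$ whenever $g\le\kappa n$. Fix an integer $C\ge\max\{480,2C_0/\kappa\}$. These constants do not depend on $m$ or $b$.

Suppose that the algorithm exists, and consider a formula with a large number $n$ of clauses. We have $\Phi(L+1)\le4\Phi(L)$ for $L\ge2$. By scanning $L=2,3,\dots$ and evaluating $\Phi$ to within 1, we find $L$ with

$$
Cn\le\Phi(L)\le5Cn.
$$

The assumptions on $\Phi$ give $L=2^{o(n)}$ and $L\ge n^3$. Moreover, $b\ge Cn$, and at least one of the following cases applies.

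*Case 1: $m\log L\ge Cn/2$.* Use Lemma 5 with $w=\lfloor(\log L)/10\rfloor$. The width is at most $12n/w\le240n/\log L\le m$. The bit length is $O(n^2L^{3/10})=o(L)$, and the required number of bits is $C_0n\le b$.

*Case 2: $\sqrt{mb}\ge Cn/2$.* Use Lemma 4 with $g=\min\{m,\lfloor\kappa n\rfloor\}$. The width is at most $m$, and the bit length is $O(n^2)=o(L)$. The required number of bits is

$$
\frac{C_0n^2}{g}\le\max\left\{\frac{C_0n^2}{m},\frac{2C_0n}{\kappa}\right\}\le\max\left\{\frac{C^2n^2}{4m},Cn\right\}\le b.
$$

In either case, pad the programs to length $L$ and answer each query by the median of $O(n)$ runs of the algorithm. This decides the formula with bounded error in time $2^{s_0n/2+O(\gamma Cn)+o(n)}$. For a sufficiently small $\gamma$, which depends only on $s_0$ and $C$, this contradicts rETH. ∎

If $\Phi$ is replaced by $\min\{b,\sqrt{mb}\}$, only Case 2 is needed. By Lemma 3, the theorem then also holds for the volumes of polytopes $P(\boldsymbol A,\boldsymbol\beta)$ with at most $m$ rows. The factor $2^{O(\sqrt{mb})}$ in Corollary 1 is optimal in this sense for $m\le b$.

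We can now locate the accuracy at which the hardness found in [8] begins.

**Corollary 3.** *Fix $m\ge1$, and consider the approximation with absolute error $2^{-b(L)}$ of any one of the following:*

1. *the optimal value of a normalized program (1) with fixed recourse and width at most $m$;*
2. *the expectation $\mathbb E[(\boldsymbol\alpha^\top\tilde{\boldsymbol\xi}-\beta)_+]$, where $\boldsymbol\alpha\ge\boldsymbol0$, $\|\boldsymbol\alpha\|_1\le1$ and $\beta\ge0$;*
3. *the volume of a knapsack polytope $P(\boldsymbol\alpha^\top,\beta)$ with non-negative data.*

*Let $b$ be regular. If $b(L)=O(\log^2L)$, there is a deterministic polynomial-time algorithm. If $b(L)/\log^2L\to\infty$ and rETH holds, there is no randomized polynomial-time algorithm.*

*Proof.* The algorithms come from Theorem 2 and Corollary 1. For the lower bound, take $m=1$ and replace $b$ by $\min\{b,\lceil L^{1/4}\rceil\}$. Then Theorem 3 applies. As $\log L=o(n)$ in its proof, only Case 2 occurs, with $g=1$. The queries of Lemmas 4 and 3 are then of the second and third type, respectively. ∎

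## 4 Stochastic Programs with Random Recourse

We now allow $\boldsymbol W$ to depend affinely on $\boldsymbol\xi$. As observed in [8], a second-stage problem can then encode membership in a polytope. One constraint suffices for this purpose:

$$
\text{minimize}\quad y_0\qquad\text{subject to}\quad y_0+\sum_{i=1}^g(\boldsymbol a_i^\top\boldsymbol\xi-\beta_i)\,y_i=1,\quad\boldsymbol y\in\mathbb R^{g+1}_+. \tag{11}
$$

**Theorem 4.** *Problem (11) is normalized. Under rETH, there is $\gamma>0$ such that no randomized algorithm computes its expected recourse value to within $2^{-b}$ in time $L^{O(1)}2^{\gamma b}$.*

*Proof.* If $\boldsymbol\xi\in P(\boldsymbol A,\boldsymbol\beta)$, the constraint forces $y_0\ge1$, and the optimal value is 1. Otherwise, some $y_i$ with $i\ge1$ has a positive coefficient, and the optimal value is 0. The expected recourse value is therefore $\operatorname{Vol}(P(\boldsymbol A,\boldsymbol\beta))$.

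Apply Lemma 3 with $g=\lfloor\kappa n\rfloor$, for $\kappa$ as in the proof of Theorem 3. For large $n$, the queries have length $O(n^2)$ and need at most $2C_0n/\kappa$ bits. The assumed algorithm would solve 3-SAT in time $2^{s_0n/2+O(\gamma n/\kappa)}n^{O(1)}$, which contradicts rETH for small $\gamma$. ∎

Consider normalized programs with one second-stage constraint and deterministic costs. Under fixed recourse, the cost of accuracy is $2^{O(\sqrt{\log(1/\epsilon)})}$ by Theorem 2. Under random recourse, rETH forces a power of $1/\epsilon$.

The assumption of deterministic costs matters in this comparison. The dual of (10) has fixed recourse and a single constraint, but $g$ random costs; see also [2, Theorem 9]. This is why cost factors count towards the width.

## 5 Conclusion

For normalized programs with fixed recourse and independent uniform parameters, the exponent (2) describes the cost of accuracy up to constant factors, subject to rETH and the growth conditions of Theorem 3. Sampling has the optimal exponent while $b=O(m\log L)$. Beyond that range it is outperformed by a deterministic method, which at fixed width remains polynomial down to errors $L^{-O(\log L)}$.

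It was pointed out in [8] that recourse functions lack the mixed smoothness on which quasi-Monte Carlo theory relies. Integrating out parameters restores some smoothness, as exploited in [12]. Theorem 1 shows that $O(\sqrt{mb}+m)$ suitably chosen parameters restore enough for $b$ bits, with no assumption on the coefficients. We have not optimized the constants in the exponents and make no claim about practical running times. The optimal constant multiplying $\sqrt{mb}$ remains open, even for the knapsack polytope.
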